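# A Sharp Computational Threshold for Sparse Eigenvalue Conditions in High Dimensional Regression Under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Bayesian shrinkage priors in high dimensional regression, with or without data sketching, rest on a lower bound for the sparse eigenvalues of the design. This article determines when such a bound allows the coefficients to be estimated in polynomial time. Let the features be normalized, let the coefficient vector have at most $s$ nonzero entries, and let $\phi(\bar s)$ be the smallest eigenvalue of the Gram matrix over sets of $\bar s$ features. Fix $\delta>0$. If $\phi(\bar s)\ge s/\bar s+\delta$ for some $\bar s$, a linear program attains squared error $O(s\log(p)/n)$. If we know only that $\phi(\bar s)\ge s/\bar s-\delta$ for every $\bar s\ge2s$, then under the randomized Exponential Time Hypothesis no polynomial time estimator improves on the zero vector by a constant factor in the worst case. This holds for every efficiently computable sparsity $s\to\infty$ with $s\le p^\theta$, $\theta<1$, for fixed and Gaussian designs, and even when the population moments are known. Under the usual condition on $2s$ features, the threshold is therefore exactly $1/2$. On the hard designs, the horseshoe posterior with a small global scale contracts at the usual rate but cannot be sampled in polynomial time.

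## 1 Introduction

Consider the high dimensional linear regression model
$$
y=X\beta^*+\epsilon,\qquad \epsilon\sim N(0,I_n),\tag{1}
$$
where $X$ is an $n\times p$ feature matrix and $\beta^*$ has at most $s$ nonzero entries. Estimating $\beta^*$ requires that small sets of features be far from collinear. With $\Sigma=X'X/n$, this is measured by the sparse eigenvalue
$$
\phi_\Sigma(\bar s)=\min\{v'\Sigma v:\ \|v\|_2=1,\ \|v\|_0\le\bar s\}.\tag{2}
$$
For normalized features, any constant lower bound on $\phi_\Sigma(2s)$ gives best subset selection a squared error of order $s\log(p)/n$ (Raskutti et al., 2011). Posteriors under shrinkage priors attain this rate under a condition of the same kind (Song and Liang, 2017). Convex methods are usually analyzed under stronger, restricted eigenvalue conditions (Bickel et al., 2009).

Guhaniyogi and Scheffler (2021) seek a Bayesian procedure that is both accurate and computable. They compress the data to $m$ rows by a Gaussian sketch, which makes each Gibbs iteration cheap, and they derive the squared rate $s\log(p)/m$ from a sparse eigenvalue condition. The number of iterations is not analyzed. This raises a question about all procedures, Bayesian or not: which sparse eigenvalue conditions permit accurate estimation in polynomial time?

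We show that, under the randomized Exponential Time Hypothesis, the boundary is the curve $\phi_\Sigma(\bar s)=s/\bar s$ for $\bar s\ge 2s$. For example, $\phi_\Sigma(2s)\ge0.51$ lets a linear program attain the rate $s\log(p)/n$. When $\phi_\Sigma(2s)\ge0.49$, exhaustive search still attains this rate, but no polynomial time estimator is uniformly consistent. Thus no sampler or nonconvex optimizer running in polynomial time can lower the threshold reached by $\ell_1$ minimization. The Gaussian sketch turns our deterministic hard instances into ordinary regression samples.

It is useful to place this result among earlier lower bounds. Finding sparse solutions of linear systems is hard, even approximately (Natarajan, 1995; Foster et al., 2015), and Çivril (2017) studies this question under coherence restrictions. These results do not promise a sparse eigenvalue bound. Zhang et al. (2014) prove a gap in prediction risk on ill conditioned designs, for estimators that must return sparse vectors. Gupte et al. (2024) reduce lattice problems to sparse regression. Kelner et al. (2024) and Buhai et al. (2024) use average-case conjectures on sparse principal components to argue that efficient prediction needs about $s^2$ samples.

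Closest in spirit is the conjecture of Axiotis and Sviridenko (2021) that efficient sparse optimization must inflate the sparsity in proportion to the restricted condition number. Lin et al. (2026) give a conditional lower bound of this kind for least squares. Our result concerns estimation from a correctly specified model, places no restriction on the form of the estimator, and identifies the exact constant. Exact constants are known for $\ell_1$ minimization under restricted isometry (Cai and Zhang, 2014). We know of no earlier exact threshold for a design condition that applies to all polynomial time estimators.

Section 2 describes the role of sketching. Section 3 states the assumptions and results. Section 4 constructs the hard designs, and Section 5 concludes. The proofs are in the Appendix.

## 2 Sketching and Gaussian Designs

Let $\Phi$ be an $m\times n$ matrix with independent $N(0,1/n)$ entries. The rows of $\Phi X$ are independent $N(0,X'X/n)$ vectors. The regression fitted to a Gaussian sketch is therefore an instance of the Gaussian design model
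$$
x_i\sim N(0,\Sigma),\qquad y_i=x_i'\beta^*+\epsilon_i,\qquad \epsilon_i\sim N(0,1),\tag{3}
$$
with all $x_i$ and $\epsilon_i$ independent. We use two facts about this model.

First, sampling preserves sparse eigenvalues. Let $\hat\Sigma=n^{-1}\sum_{i\le n}x_ix_i'$ and $0<\rho<1$. If $n\ge C\rho^{-2}\bar s\log p$, then with probability at least $1-2/p$,
$$
|v'\hat\Sigma v-v'\Sigma v|\le\rho\,v'\Sigma v\quad\text{whenever }\|v\|_0\le\bar s.\tag{4}
$$
This follows from Corollary 5.35 of Vershynin (2010) and a union bound over supports.

Second, sketching generates data from (3) without knowledge of $\beta^*$. Given $\Sigma$ and $\Sigma\beta^*$, compute a matrix $B$ with $B'B=\Sigma$ and any solution $\beta^\circ$ of $\Sigma\beta^\circ=\Sigma\beta^*$. Then $B\beta^\circ=B\beta^*$. Multiplying $(B,B\beta^\circ)$ by a standard Gaussian matrix and adding noise to the response gives a sample from (3) of any desired size. Gupte et al. (2024) use a related Gaussian randomization.

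## 3 Computational Limits of Sparse Eigenvalue Conditions

### 3.1 Notations

We write $\|v\|_0$ for the number of nonzero entries of $v$, $v_\xi$ for its restriction to an index set $\xi$, $\mathbf 1$ for a vector of ones, and $J_M$ for the $M\times M$ matrix of ones. The argument $\bar s$ in (2) may be real. A correlation matrix is a positive semidefinite matrix with unit diagonal. The matrix $\Sigma$ is $X'X/n$ in model (1) and the covariance in model (3).

Algorithms may be randomized, and they read real inputs digit by digit. Polynomial time means time $p^{O(1)}$.

### 3.2 Assumptions, Framework and the Main Results

Fix $\delta\in(0,1)$. The following conditions concern the design.

**(A)** $\Sigma_{jj}\le1$ for all $j$.

**(B)** $\phi_\Sigma(\bar s)\ge s/\bar s+\delta$ for some integer $\bar s$.

**(C)** $\phi_\Sigma(\bar s)\ge s/\bar s-\delta$ for every $\bar s\ge2s$.

Condition (A) is the usual normalization. Conditions (B) and (C) describe the two sides of the threshold. The lower bound also uses the following.

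**(D)** The sequences $s=s(p)$ and $n=n(p)$ are computable in polynomial time. They satisfy $s\to\infty$, $s\le p^\theta$, $s\log p=o(n)$ and $n\le p^\kappa$, for constants $0<\theta<1$ and $\kappa>0$.

**(E)** For some $c_*>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{c_*N})$.

Assumption (E) is the randomized Exponential Time Hypothesis (Impagliazzo et al., 2001). It is a worst-case assumption, and it is the only unproved statement that we use.

We begin with the positive result. The Dantzig selector (Candès and Tao, 2007) minimizes $\|\beta\|_1$ subject to $\|X'(y-X\beta)\|_\infty\le2\sqrt{n\log p}$.

**Theorem 3.1.** *In model (1), under (A) and (B), the Dantzig selector satisfies*
$$
\|\hat\beta-\beta^*\|_2^2\le\frac{128\,s\log p}{\delta^2n}
$$
*with probability at least $1-2/p$.*

The proof refines the sampling argument of Maurey, as used by Oliveira (2016) and Lecué and Mendelson (2017), to obtain the exact constant in (B). By (4) with $\rho=\delta/4$ and a rescaling, the same rate holds in model (3) once $n\ge C\delta^{-2}\bar s\log p$. Our main result is the converse.

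**Theorem 3.2.** *Assume (D) and (E), and fix $\delta\in(0,1)$. Suppose an estimator receives one of the following inputs:*

1. *the population moments $\Sigma$ and $\Sigma\beta^*$;*
2. *$\Sigma$ and $n$ samples from the Gaussian design model (3);*
3. *the data $(X,y)$ from the fixed design model (1).*

*In each case, no polynomial time estimator satisfies*
$$
P\left(\|\hat\beta-\beta^*\|_2^2\le(1-\delta)\|\beta^*\|_2^2\right)\ge\tfrac12\tag{5}
$$
*for all large $p$, all designs satisfying (A) and (C), and all nonzero $\beta^*\in\{0,1\}^p$ with $\|\beta^*\|_0\le s$.*

*In cases 1 and 2 this remains true if we also require $|\Sigma_{jk}|\le K_p/s$ for $j\ne k$, where $K_p$ is any sequence tending to infinity.*

The zero estimator has squared error $\|\beta^*\|_2^2$, so (5) asks for very little. In particular, fix an integer $t\ge2$ and a constant $\eta>0$, and consider the normalized designs with $\phi_\Sigma(ts)\ge\eta$. Under (D) and (E),
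$$
\text{uniformly consistent estimation in polynomial time is }
\begin{cases}\text{possible}&\text{if }\eta>1/t,\\ \text{impossible}&\text{if }\eta<1/t.\end{cases}
$$
The last part of Theorem 3.2 shows that the classical coherence condition $\max_{j\ne k}|\Sigma_{jk}|<1/(2s-1)$ (Donoho and Elad, 2003) cannot be relaxed by an unbounded factor, even when (C) is also promised.

We next turn to shrinkage priors. Put $a_n=1/(p\sqrt n)$.

**(F)** The $\beta_j$ are a priori i.i.d., with $P(|\beta_j|>a_n)\le p^{-1-u}$ and with density at least $p^{-\kappa'}$ on $[-2,2]$, for constants $u,\kappa'>0$.

This is a version of the prior conditions of Song and Liang (2017) and Guhaniyogi and Scheffler (2021). Under (D), the horseshoe prior (Carvalho et al., 2010) with global scale $\tau=a_np^{-3}$ satisfies it. Indeed, its tail probability is at most $\tau/a_n$, and its density on $[-2,2]$ is at least a constant times $\tau$.

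**Theorem 3.3.** *Consider model (1) under (A), (D) and (F), with $\|\beta^*\|_\infty\le1$.*

1. *There is an integer $t_0=t_0(u,\kappa,\kappa')\ge2$ such that, for every $\eta>0$ and some constant $C$,*
$$
E\,\Pi\left(\|\beta-\beta^*\|_2^2>Cs\log(p)/n\ \middle|\ X,y\right)\to0
$$
*uniformly over $\beta^*$ and over designs with $\phi_\Sigma(t_0s)\ge\eta$.*
2. *Assume also (E), and let $\delta\le1/(2t_0)$, so that part 1 applies under (C). No polynomial time algorithm produces a draw whose law is within expected total variation distance $1/4$ of the posterior, for all large $p$ and all $X$ and $\beta^*$ as in Theorem 3.2.*

Part 1 is a standard kind of statement, which we prove for completeness. Part 2 shows that a posterior can concentrate tightly around the truth while no efficient algorithm can find the region where it concentrates.

Finally, the construction shows that a sparse eigenvalue condition cannot be checked, even very roughly. Weed (2018) proves a related result for restricted isometry under the small-set expansion hypothesis.

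**Theorem 3.4.** *Assume (E), and fix $t\ge1$ and $\delta\in(0,1)$. Given an integer $s$ and a correlation matrix $G$, no bounded-error polynomial time algorithm distinguishes $\phi_G(ts)\ge1-\delta$ from $\phi_G(s)=0$.*

## 4 Construction of the Hard Designs

The aim is a correlation matrix that has one hidden sparse null vector and is otherwise almost as well conditioned as the identity on sparse vectors. This is a worst-case counterpart of the negative spike used by Kelner et al. (2024) and Buhai et al. (2024).

Adding a weak common factor to all features then penalizes every vector whose entries do not sum to nearly zero. A zero-sum unit vector on $\bar s\ge2s$ coordinates has squared correlation at most $1-s/\bar s$ with an indicator of $s$ coordinates. This is the source of the threshold $s/\bar s$.

The encoding uses the arithmetization and bivariate consistency checks of probabilistically checkable proofs (Babai et al., 1991; Polishchuk and Spielman, 1994), with vector-valued symbols as in Guruswami et al. (2024). The Wronskian argument in Lemma A.2 is the one used for subspace designs by Guruswami and Kopparty (2016). We prove everything needed from these techniques.

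### 4.1 From a formula to polynomial identities

Call a CNF formula *admissible of size $N$* if it has at most $N$ clauses, each with at most three literals, every variable occurs between one and three times, and there is at most one satisfying assignment.

Fix a large integer $d$, and let $N\to\infty$. Set
$$
r=25d,\quad c=5000d^2,\quad h=dc,\quad b=d^{100d},\quad s_0=2b,\quad k=\lceil12N/h^2\rceil.
$$
Choose a prime $q\in(3h,6h]$ and a set $H\subset\mathbb F_q$ of size $h$.

Give each clause a first coordinate in $H$, using each value at most $\lceil N/h\rceil$ times. Give each variable an independent uniform second coordinate in $H$. Each occurrence of a variable in a clause then belongs to a cell of $H\times H$. The number of occurrences in a cell has mean at most $6N/h^2$ and variance $O(N)$. By Chebyshev's inequality, with probability $1-o(1)$ no cell has more than $k$. On this event, place the occurrences at distinct positions $w=(\alpha,\alpha',l)\in H\times H\times[k]$ within their cells.

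Introduce an unknown $z_w\in\mathbb F_q$ for each position, and define polynomials $R_w$ and $C_w$ as follows.

- If $w$ is empty, $R_w=C_w=z_w$.
- If $w$ is occupied, $R_w$ is a product over the occurrences $w'$ in its clause. The factor is $1-z_{w'}$ for a positive literal and $z_{w'}$ for a negative one.
- If $w$ is the first occurrence of its variable, $C_w=z_w(1-z_w)$. If it is a later occurrence and $w_0$ is the first, $C_w=z_w-z_{w_0}$.

These polynomials have degree at most three, and their common zeros correspond bijectively to the satisfying assignments. The polynomial $R_w$ involves only positions with the same first coordinate as $w$, and $C_w$ only positions with the same second coordinate.

A *candidate* is a tuple $F=(Z_l,U_l,W_l)_{l\le k}$ of polynomials in $\mathbb F_q[\mathsf x,\mathsf y]$. In each variable, $Z_l$ has degree less than $h$, and $U_l,W_l$ have degree less than $3h$. Let $\Lambda_\alpha$, $\alpha\in H$, be the Lagrange basis on $H$, and let $\Omega(\mathsf x)=\prod_{\alpha\in H}(\mathsf x-\alpha)$. Define
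$$
\begin{aligned}
\mathcal R_l(F)&=\sum_{\alpha,\alpha'\in H}\Lambda_\alpha(\mathsf x)\Lambda_{\alpha'}(\mathsf y)\,R_{(\alpha,\alpha',l)}[Z(\mathsf x,\cdot)]-\Omega(\mathsf x)U_l,\\
\mathcal C_l(F)&=\sum_{\alpha,\alpha'\in H}\Lambda_\alpha(\mathsf x)\Lambda_{\alpha'}(\mathsf y)\,C_{(\alpha,\alpha',l)}[Z(\cdot,\mathsf y)]-\Omega(\mathsf y)W_l.
\end{aligned}
$$
In the first line, the brackets mean that $z_{(\alpha,\alpha'',l')}$ is replaced by $Z_{l'}(\mathsf x,\alpha'')$. In the second, $z_{(\alpha'',\alpha',l')}$ is replaced by $Z_{l'}(\alpha'',\mathsf y)$.

The polynomial $\mathcal R_l(F)$ has $\mathsf x$-degree less than $4h$. Its residue modulo any polynomial $\mu(\mathsf x)$ depends only on $F\bmod\mu(\mathsf x)$. The same statements hold for $\mathcal C_l(F)$ with $\mathsf y$ in place of $\mathsf x$.

Call $F$ a *solution* if all $\mathcal R_l(F)$ and $\mathcal C_l(F)$ are zero. Evaluating on $H\times H$ shows that a solution gives a common zero $z_{(\alpha,\alpha',l)}=Z_l(\alpha,\alpha')$. Conversely, a common zero determines the $Z_l$ by interpolation. The two sums above are then divisible by $\Omega(\mathsf x)$ and $\Omega(\mathsf y)$ respectively, which determines $U_l$ and $W_l$ within the degree bounds. Hence there is exactly one solution $F^*$ if the formula is satisfiable, and none otherwise.

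### 4.2 From polynomial identities to features

There are at least $q^{50d}/(100d)\ge b$ monic irreducible polynomials of degree $50d$ over $\mathbb F_q$. Choose distinct ones $\psi_1,\dots,\psi_b$, and put $\mu_i=\psi_i^{4r}$. These moduli are pairwise coprime and have degree $c$.

The features are indexed by *labels* of two types.

- An *$\mathsf x$-label* is a pair $(i,f)$, where $i\in[b]$ and $f$ is a candidate of $\mathsf x$-degree less than $c$ with $\mathcal R_l(f)\equiv0\pmod{\mu_i(\mathsf x)}$ for all $l$. Its *points* are the $b$ triples $(i,j,f\bmod\mu_j(\mathsf y))$, $j\in[b]$.
- A *$\mathsf y$-label* is a pair $(j,g)$, where $j\in[b]$ and $g$ is a candidate of $\mathsf y$-degree less than $c$ with $\mathcal C_l(g)\equiv0\pmod{\mu_j(\mathsf y)}$ for all $l$. Its points are the $b$ triples $(i,j,g\bmod\mu_i(\mathsf x))$, $i\in[b]$.

We call the first entry of a label its *index*. Labels of different types share at most one point. Distinct labels of the same type share points only if their indices agree. A nonzero polynomial of degree less than $3h=3dc$ is divisible by fewer than $3d$ of the moduli. Therefore
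$$
\text{two distinct labels share fewer than }3d\text{ points.}\tag{6}
$$

If $F^*$ exists, the $s_0$ labels $(i,F^*\bmod\mu_i(\mathsf x))$ and $(j,F^*\bmod\mu_j(\mathsf y))$ are called *true*. All other labels are *false*. Let $\beta_0$ be the indicator vector of the true labels, so $\beta_0=0$ for an unsatisfiable formula. By the Chinese remainder theorem, any $3d$ true labels of one type determine $F^*$.

Let $A$ have one column for each label and one row for each point that occurs. The column of a label equals $b^{-1/2}$ at its points for an $\mathsf x$-label, equals $-b^{-1/2}$ at its points for a $\mathsf y$-label, and is zero elsewhere. Put $G=A'A$.

A label is specified by its type, its index and $7chk\le91N/d$ field elements. For large $d$ we have $q\le d^4$, so for large $N$ the number $p_0$ of labels satisfies
$$
p_0\le P:=d^{\lceil400N/d\rceil}.\tag{7}
$$
By enumeration, $G$ is computed in time $P^{O(1)}$, with an exponent that does not depend on $d$. If there are no labels, the formula is unsatisfiable and nothing further is needed.

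**Theorem 4.1.** *For all sufficiently large $d$, the matrix $G$ is a correlation matrix whose off-diagonal entries are at most $6d/s_0$ in absolute value. Moreover $G\beta_0=0$, and*
$$
v'Gv\ge\left(1-\frac2d\right)\|v\|_2^2-\frac{(v'\beta_0)^2}{s_0}\qquad\text{whenever }\|v\|_0\le ds_0.\tag{8}
$$

## 5 Conclusion

Under the randomized Exponential Time Hypothesis, the curve $\phi_\Sigma(\bar s)=s/\bar s$, $\bar s\ge2s$, separates the sparse eigenvalue conditions that permit efficient estimation from those that do not. Guhaniyogi and Scheffler (2021) take a constant eigenvalue bound with $\bar s/s\to\infty$, which lies on the tractable side. Posterior contraction continues below the curve, but there it cannot in general be realized by a polynomial time algorithm, with or without sketching.

The lower bound concerns estimation of the coefficients, in the worst case over designs. It says nothing against prediction by dense estimators. The exact constant refers to the normalization (A), not to an entrywise bound on $X$. In the hard covariance matrices, the largest sparse eigenvalue can be made to grow arbitrarily slowly, but we do not bound it by an absolute constant. The corresponding threshold under two-sided restricted isometry is left open, as is the question whether (E) can be weakened to $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

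## Appendix

We begin with the form of (E) that we need.

**Lemma A.1.** *Under (E), there is $c_0>0$ such that no bounded-error algorithm decides satisfiability of admissible formulas of size $N$ in time $O(2^{c_0N})$.*

*Proof.* We use two known results.

- Calabro et al. (2008): if, for every $\varepsilon>0$, 3-CNFs on $N$ variables with at most one satisfying assignment can be decided in randomized time $O(2^{\varepsilon N})$, then the same holds for all 3-CNFs.
- Impagliazzo et al. (2001): for every $\varepsilon>0$, a 3-CNF can be written in time $2^{\varepsilon N}N^{O(1)}$ as a disjunction of at most $2^{\varepsilon N}$ 3-CNFs on the same variables, each with $O_\varepsilon(N)$ clauses.

If the original formula has at most one satisfying assignment, so does each disjunct. In each disjunct, drop unused variables. Replace the occurrences of each repeated variable by separate copies joined in a cycle of implications. This gives an equisatisfiable admissible formula of size $O_\varepsilon(N)$. If the lemma failed for every $c_0$, we could decide all these formulas, with error reduced by repetition, in total time $O(2^{3\varepsilon N})$. This contradicts (E). ∎

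The next lemma is the main step. Given a set $T$ of labels, call a member *crowded* if at least $b/d$ of its points belong to other members of $T$.

**Lemma A.2.** *For large $d$, a set $T$ of at most $ds_0$ false labels has fewer than $600d^4$ crowded members.*

*Proof.* Suppose otherwise. By symmetry, we may assume that there are $\nu=300d^4$ crowded $\mathsf x$-labels. We denote a label and its polynomial tuple by the same letter.

For each shared point of a crowded label $f$, select another member of $T$ containing it. By (6), each member is selected fewer than $3d$ times. This gives a set $\mathcal N(f)\subset T\setminus\{f\}$ of size at least $b/(3d^2)$, together with a point $\omega(f,g)$ common to $f$ and $g$ for each $g\in\mathcal N(f)$. For fixed $f$, these points are distinct.

We now use the counting argument of Kővári et al. (1954). Pad $T$ with dummy elements to size $2db$. An element lies on average in at least $\nu/(6d^3)=2r$ of the $\nu$ sets $\mathcal N(f)$. By convexity, there are distinct $f_1,\dots,f_r$ such that $\mathcal N=\bigcap_a\mathcal N(f_a)$ satisfies
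$$
|\mathcal N|\ge2db\,\frac{\binom{2r}{r}}{\binom{\nu}{r}}\ge b\left(\frac r\nu\right)^r=\left(\frac d{12}\right)^{25d}>r+r^3(3d+1).
$$
Hence one of the following two cases occurs.

*Case 1: $\mathcal N$ contains $r$ $\mathsf y$-labels $g_1,\dots,g_r$.*

Their indices $j_1,\dots,j_r$ are distinct, because the points $\omega(f_1,g_e)$ are distinct and $f_1$ has just one point with each second entry. The indices $i_1,\dots,i_r$ of the $f_a$ are also distinct. Indeed, two of the $f_a$ with the same index would meet each $g_e$ in the same point. They would then share $r$ points, contrary to (6).

Apply the Chinese remainder theorem to the coefficient of each power of $\mathsf y$. We obtain a tuple $F$ of $\mathsf x$-degree less than $rc$ that obeys the $\mathsf y$-degree bounds of a candidate and satisfies
$$
F\equiv f_a\pmod{\mu_{i_a}(\mathsf x)},\qquad a=1,\dots,r.
$$
Since $f_a$ and $g_e$ share a point, $(F\bmod\mu_{j_e}(\mathsf y))-g_e$ is divisible by every $\mu_{i_a}(\mathsf x)$. Its $\mathsf x$-degree is less than $rc$, so it is zero. Thus
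$$
F\equiv g_e\pmod{\mu_{j_e}(\mathsf y)},\qquad e=1,\dots,r.
$$

In any component of $F$, consider the coefficient of a power of $\mathsf x$ too high for a candidate. This coefficient is zero in each $g_e$, so in $F$ it is divisible by all $r$ moduli $\mu_{j_e}(\mathsf y)$. Its degree is less than $3h<rc$, so it vanishes. Hence $F$ is a candidate.

Finally, $\mathcal R_l(F)$ is divisible by the $r$ moduli $\mu_{i_a}(\mathsf x)$ and has $\mathsf x$-degree less than $4h<rc$. It is therefore zero, and likewise $\mathcal C_l(F)=0$. So $F$ is a solution and the $f_a$ are true labels, a contradiction.

*Case 2: $\mathcal N$ contains more than $r^3(3d+1)$ $\mathsf x$-labels.*

These labels and all the $f_a$ have the same index. Let $j(a,g)$ be the second entry of $\omega(f_a,g)$. We choose $g_1,\dots,g_r$ among these labels so that the $r^2$ values $j(a,g_e)$ are distinct.

At each step, forbid the values already used and the second entries of all points shared by two of the $f_a$. By (6), at most $r^2(3d+1)$ values are forbidden. For each $a$, the map $g\mapsto j(a,g)$ is injective. So at most $r^3(3d+1)$ labels produce a forbidden value, and some label $g$ does not. Its $r$ values are distinct, since $j(a,g)=j(a',g)$ with $a\ne a'$ would put one point of $g$ on both $f_a$ and $f_{a'}$. This completes the choice.

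Each difference $f_a-g_e$ is nonzero and divisible by $\mu_{j(a,g_e)}(\mathsf y)$. View a label as a vector of polynomials in $\mathsf y$, with one coordinate for each component and each power of $\mathsf x$. A uniformly random $\mathbb F_q$-linear combination of the coordinates sends a given nonzero vector to zero with probability at most $1/q$. Fix a combination under which at least $r^2/2$ of the differences remain nonzero.

The images of the $2r$ labels span a space $V\subset\mathbb F_q[\mathsf y]$ of dimension at most $2r$. Its elements have degree less than $3h<q$. Take a monic basis with distinct degrees. The leading coefficient of its Wronskian is the Vandermonde determinant of these degrees, which is nonzero in $\mathbb F_q$. The Wronskian is thus a nonzero polynomial of degree at most $6hr$, and a change of basis multiplies it by a nonzero constant.

Suppose a nonzero element of $V$ is divisible by $\mu_j=\psi_j^{4r}$. Its derivatives of order less than $2r$ are divisible by $\psi_j^{2r}$. Including this element in a basis shows that $\psi_j^{2r}$, which has degree $c/2$, divides the Wronskian. This holds for at least $r^2/2$ distinct $j$, so
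$$
\frac{r^2}{2}\cdot\frac c2\le6hr.
$$
Since $h=dc$, this says $r\le24d$, contradicting $r=25d$. ∎

### Proof of Theorem 4.1

Each column of $A$ has unit norm, and (6) bounds the off-diagonal entries of $G$ by $3d/b=6d/s_0$.

Let $S$ be the set of true labels. Suppose first that it is nonempty. For each pair $(i,j)$, the true $\mathsf x$-label of index $i$ and the true $\mathsf y$-label of index $j$ share the point given by the residue of $F^*$. These are all the points of true labels. Hence $A\beta_0=0$, and
$$
G_{SS}=\begin{pmatrix}I_b&-J_b/b\\-J_b/b&I_b\end{pmatrix}\succeq I-\frac{\mathbf 1\mathbf 1'}{s_0}.\tag{9}
$$
If $S$ is empty, omit this block in what follows.

Let $T$ be the set of false labels in the support of $v$. Let $T_1$ be its crowded members and $T_0=T\setminus T_1$. Each member of $T_0$ has at least $(1-1/d)b$ points that belong to no other member of $T$. Keeping only these rows of $A$ gives
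$$
G_{T_0T_0}\succeq(1-1/d)I.\tag{10}
$$

On $S\cup T_0\cup T_1$, write $G=\operatorname{diag}(G_{SS},G_{T_0T_0},I)+E$. The entries of $E$ are of two kinds.

The first kind lie in a row or column indexed by $T_1$. By Lemma A.2 there are $O(d^5b)$ of them, each at most $3d/b$ in absolute value. Their squares sum to $O(d^7/b)$.

The second kind join $T_0$ to $S$. If a point of a false label lies on a true label, it lies on the true label of the same type and index. By (6), a false label has fewer than $3d$ such points, and each lies on exactly two true labels. The absolute values of its entries against $S$ therefore sum to at most $6d/b$. The squares of all entries of the second kind sum to $O(d^3/b)$.

Since $b=d^{100d}$, the Frobenius norm of $E$ is at most $1/d$ for large $d$. Together with (9) and (10), this proves (8). ∎

### Proof of Theorem 3.1

Put $\lambda=2\sqrt{\log(p)/n}$ and $\Delta=\hat\beta-\beta^*$. By (A), $\|X'\epsilon/n\|_\infty\le\lambda$ with probability at least $1-2/p$. On this event $\beta^*$ is feasible, so $\|\Sigma\Delta\|_\infty\le2\lambda$ and $\|\hat\beta\|_1\le\|\beta^*\|_1$.

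The latter inequality gives $\|\Delta_{\xi^c}\|_1\le\|\Delta_\xi\|_1$ when $\xi$ is the support of $\beta^*$. This remains true when $\xi$ indexes the $s$ largest entries of $|\Delta|$, as we now assume. Then
$$
\|\Delta_{\xi^c}\|_1^2\le s\|\Delta_\xi\|_2^2,\qquad \|\Delta_{\xi^c}\|_2^2\le\|\Delta_{\xi^c}\|_1\|\Delta_\xi\|_1/s\le\|\Delta_\xi\|_2^2.\tag{11}
$$

Let $\eta=s/\bar s+\delta$, $Q=\Sigma-\eta I$ and $L=\bar s-s$. By (A) and (B), $\eta\le1$ and $L\ge1$. Let $W_1,\dots,W_L$ be independent random vectors. Each equals $\|\Delta_{\xi^c}\|_1\operatorname{sign}(\Delta_j)e_j$ with probability proportional to $|\Delta_j|$, $j\notin\xi$, and is zero if $\Delta_{\xi^c}=0$.

The vector $v=\Delta_\xi+L^{-1}\sum_iW_i$ has mean $\Delta$ and at most $\bar s$ nonzero entries. Hence
$$
\begin{aligned}
0\le E(v'Qv)&=\Delta'Q\Delta+L^{-1}\left\{E(W_1'QW_1)-\Delta_{\xi^c}'Q\Delta_{\xi^c}\right\}\\
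&\le\Delta'\Sigma\Delta-\eta\|\Delta\|_2^2+\frac{1-\eta}{L}\|\Delta_{\xi^c}\|_1^2+\frac\eta L\|\Delta_{\xi^c}\|_2^2.
\end{aligned}
$$
By (11),
$$
\Delta'\Sigma\Delta\ge\frac{\eta\bar s-s}{\bar s-s}\,\|\Delta_\xi\|_2^2\ge\delta\|\Delta_\xi\|_2^2.
$$
Also $\Delta'\Sigma\Delta\le2\lambda\|\Delta\|_1\le4\lambda\sqrt s\,\|\Delta_\xi\|_2$. Thus $\|\Delta\|_2^2\le2\|\Delta_\xi\|_2^2\le32\lambda^2s/\delta^2$, which is the stated bound. ∎

### Proof of Theorem 3.2

Suppose that an estimator satisfying (5) exists. We use it to find the satisfying assignment of an admissible formula of size $N$. The constant $d$ is large in terms of $\delta$ and is fixed in Step 5. Steps 1–4 assume that the formula is satisfiable.

**Step 1: a common factor.** Put $\gamma=2d/s_0$ and
$$
\Sigma_0=\frac{G+\gamma\mathbf 1\mathbf 1'}{1+\gamma}.
$$
This is a correlation matrix with off-diagonal entries at most $8d/s_0$ in absolute value. The vector $\Sigma_0\beta_0=2d\,\mathbf 1/(1+\gamma)$ is known without knowing $\beta_0$. We claim that
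$$
\phi_{\Sigma_0}(\bar s)\ge\frac{s_0}{\bar s}-\frac4d\qquad\text{for all }\bar s\ge2s_0.\tag{12}
$$

For $\bar s>ds_0$ the right side is negative. Otherwise, let $v$ be a unit vector whose support $\xi$ has size at most $\bar s$ and contains $s'$ true labels. Since $s'\le s_0\le\bar s/2$,
$$
\left\|(\beta_0)_\xi-\frac{s'}{|\xi|}\mathbf 1_\xi\right\|_2^2=s'\left(1-\frac{s'}{|\xi|}\right)\le s_0\left(1-\frac{s_0}{\bar s}\right).
$$
Hence $|v'\beta_0|\le\sqrt{s_0(1-s_0/\bar s)}+|\mathbf 1'v|$. Using $(x+y)^2\le(1+1/d)x^2+(1+d)y^2$, we get
$$
\frac{(v'\beta_0)^2}{s_0}\le1-\frac{s_0}{\bar s}+\frac1d+\gamma(\mathbf 1'v)^2.
$$
By (8), $(1+\gamma)v'\Sigma_0v\ge s_0/\bar s-3/d$. Since $\gamma\le1/d$, (12) follows.

**Step 2: the prescribed sparsity.** With $P$ as in (7), set
$$
p=P^{\lceil1/(1-\theta)\rceil},\qquad s=s(p),\qquad M=\lfloor s/s_0\rfloor.
$$
Then $M\to\infty$ as $N\to\infty$, and $Mp_0\le p^\theta P\le p$. Define
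$$
\Sigma_1=I+(\Sigma_0-I)\otimes\frac{J_M}{M},\qquad\beta_1=\beta_0\otimes\mathbf 1_M.
$$
The vector $\Sigma_1\beta_1=(\Sigma_0\beta_0)\otimes\mathbf 1_M$ is again known.

Split a vector $v$ into $p_0$ blocks of length $M$. Independently for each block $j$, let $\tilde v_j$ be $\sqrt M$ times a uniformly chosen entry of that block. Because $\Sigma_0$ has unit diagonal,
$$
E\|\tilde v\|_2^2=\|v\|_2^2,\qquad E(\tilde v'\Sigma_0\tilde v)=v'\Sigma_1v.
$$
In particular, $\Sigma_1$ is a correlation matrix.

Suppose that $\|v\|_0\le\bar s$ with $\bar s\ge2s$, and put $\ell=\bar s/M\ge2s_0$. For each $j$, let $D_j$ count the nonzero entries of $\tilde v$ other than the $j$th. It is independent of $\tilde v_j$, and its mean and variance are at most $\ell$. Chebyshev's inequality gives
$$
P\{D_j+1>(1+1/d)\ell\}\le4d^2/\ell\le1/d.
$$
Restricting the expectation to the event $\|\tilde v\|_0\le(1+1/d)\ell$, we obtain
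$$
v'\Sigma_1v\ge\phi_{\Sigma_0}\big((1+1/d)\ell\big)\,(1-1/d)\|v\|_2^2\ge\left(\frac{Ms_0}{\bar s}-\frac6d\right)\|v\|_2^2.
$$

Extend $\Sigma_1$ by an identity block to a $p\times p$ matrix $\Sigma$, and extend $\beta_1$ by zeros to $\beta^*$. Then $\|\beta^*\|_0=Ms_0\le s$ and $Ms_0/s\to1$. For $d\ge24/\delta$ and large $N$, the matrix $\Sigma$ satisfies (A), and it satisfies (C) with $\delta/2$ in place of $\delta$. Its off-diagonal entries are at most $8d/(Ms_0)$ in absolute value, which is eventually less than $K_p/s$.

**Step 3: generating the input.** The moments $\Sigma$ and $\Sigma\beta^*$ are known and rational, which supplies the input in case 1. In case 2, generate the sample by sketching, as in Section 2.

In case 3, generate a sample in the same way with covariance $(1-\delta/4)\Sigma$. Apply (4) with $\rho=\delta/4$ and $\bar s=\lceil s/\delta\rceil$. By (D), with probability $1-o(1)$ the realized design satisfies (A) and (C). Larger values of $\bar s$ impose no condition. Given this design, the response follows (1).

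Finite precision suffices for the simulation. An estimator with running time $p^a$ reads at most $p^a$ digits of each entry, and each simulated entry has a bounded density. Generating the entries to accuracy $2^{-p^a-p}$ reproduces all these digits with probability $1-o(1)$.

**Step 4: decoding.** Suppose that $\|\hat\beta-\beta^*\|_2^2\le(1-\delta)Ms_0$. Average $\hat\beta$ over each of the $p_0$ blocks to obtain $\bar\beta$. Then $\|\bar\beta-\beta_0\|_2^2\le(1-\delta)s_0$. It follows that $\bar\beta\ne0$ and
$$
|\bar\beta'\beta_0|\ge\sqrt{\delta s_0}\,\|\bar\beta\|_2.
$$

List the $s_0^2$ labels with the largest $|\bar\beta_j|$, or all labels if there are fewer. Every unlisted entry is at most $\|\bar\beta\|_2/s_0$ in absolute value. If the list contains $s'$ true labels, then $|\bar\beta'\beta_0|\le(\sqrt{s'}+1)\|\bar\beta\|_2$. For large $d$ this gives
$$
s'\ge(\sqrt{\delta s_0}-1)^2\ge6d.
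$$

The list thus contains $3d$ true labels of one type. For every choice of $3d$ listed labels of one type with distinct indices, interpolate a tuple $F$ and test whether it is a solution. The number of choices depends only on $d$, and one of them yields $F^*$.

**Step 5: running time.** For a satisfiable formula, the procedure finds $F^*$ with probability at least $1/2-o(1)$. On an arbitrary admissible formula, run it with a time limit and answer "satisfiable" only if a solution is found and verified. A constant number of repetitions gives bounded error.

The total time is $O(P^{a'})$, where $a'$ depends on the estimator and on (D), but not on $d$. By (7), this is $O(2^{400a'N\log_2(d)/d})$. Choosing $d$ with $400a'\log_2(d)/d<c_0$ contradicts Lemma A.1. ∎

### Proof of Theorem 3.3

Write $\pi$ for the prior, and let
$$
\mathcal L(\beta)=\epsilon'X(\beta-\beta^*)-\tfrac12\|X(\beta-\beta^*)\|_2^2.
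$$
On $\mathcal U=\{\|\beta-\beta^*\|_\infty\le a_n\}$, condition (A) gives $\|X(\beta-\beta^*)\|_2\le1$. By (D) and (F),
$$
\pi(\mathcal U)\ge(1-p^{-1-u})^p(2a_np^{-\kappa'})^s\ge p^{-C_1s}
$$
for a constant $C_1$ and all large $p$. Jensen's inequality on $\mathcal U$ gives $\int e^{\mathcal L}d\pi\ge\pi(\mathcal U)e^{\zeta-1/2}$, where $\zeta$ is centered Gaussian with variance at most one. Hence, with probability tending to one,
$$
\int e^{\mathcal L}d\pi\ge p^{-(C_1+1)s}.\tag{13}
$$

Choose an integer $K\ge(C_1+2)/u$ and put $t_0=K+1$. Let $\mathcal B$ be the set where more than $Ks$ entries of $\beta$ exceed $a_n$ in absolute value. Then
$$
E\int_{\mathcal B}e^{\mathcal L}d\pi=\pi(\mathcal B)\le p^{-uKs}.
$$
By (13), the expected posterior mass of $\mathcal B$ tends to zero.

Outside $\mathcal B$, write $\beta-\beta^*=v+w$ with $\|v\|_0\le t_0s$ and $\|w\|_1\le n^{-1/2}$. With probability at least $1-2/p$ we have $\|X'\epsilon\|_\infty\le2\sqrt{n\log p}$, and then
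$$
\mathcal L(\beta)\le2\sqrt{t_0sn\log p}\,\|v\|_2+2\sqrt{\log p}-\frac{n\eta}4\|v\|_2^2+\frac12.
$$
For large $C$, this is at most $-(C_1+2)s\log p$ whenever $\|\beta-\beta^*\|_2^2>Cs\log(p)/n$. Together with (13), this proves part 1.

For part 2, condition (C) gives $\phi_\Sigma(t_0s)\ge1/(2t_0)$. By part 1 and (D), a sampler of the stated accuracy would return $\hat\beta$ with $\|\hat\beta-\beta^*\|_2^2=o(1)$ with probability at least $3/4-o(1)$. Since $\|\beta^*\|_2\ge1$, this contradicts case 3 of Theorem 3.2. ∎

### Proof of Theorem 3.4

Take $d\ge\max(t,2/\delta)$ large, and put $s=s_0$. By Theorem 4.1, a satisfiable formula gives $\phi_G(s)=0$, and an unsatisfiable one gives $\phi_G(ts)\ge1-\delta$. A polynomial time test would decide admissible formulas in time $P^{O(1)}$, with an exponent that does not depend on $d$. For large $d$, this contradicts Lemma A.1. ∎
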